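# Optimal rates and asymptotic normality for the mode of a regression function from the increments of a stationary and ergodic continuous time process

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the model $\psi(Y_t)=m(X_t)+\varepsilon_t$, observed continuously up to time $T$. The aim is to estimate the location $\Theta$ (mode) of a nondegenerate interior maximum of a function $m$ of Hölder smoothness $\beta>2$. The $\mathbb R^d$-valued design is stationary and ergodic, and its increments over a lag $\tau$ satisfy a conditional minorisation at scale $\tau^H$. No mixing is assumed. The error is independent of the design, and its spectral density is $O(|\lambda|^{-\kappa})$ at infinity, with $1<\kappa\le2$.

For $\kappa\le2H$, local polynomial regression of increments on increments estimates $\Theta$ at the rate $T^{-(\beta-1)/(2\beta+d-\kappa/H)}$. If $\kappa<2H$ or $\kappa=2H=2$, this rate is minimax for Gaussian errors with exactly this spectral decay, under a moment bound on the design increments. With undersmoothing and local scaling limits, and for Gaussian or Lévy moving average errors, we obtain asymptotic normality and confidence regions.

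For $\kappa\ge2H$, $H<1$ and designs with a nondegenerate rescaled quadratic variation, the attainable error is the $(\beta-1)$th power of the distance from $\Theta$ to the observed path. Under two hitting estimates, this gives the minimax rate $T^{-(\beta-1)/(d-1/H)}$ if $Hd>1$, an exponential rate if $Hd=1$, and exact recovery in finite time if $Hd<1$.

**Keywords** Mode of the regression function · Continuous time processes · Ergodic processes · Local polynomials · Minimax rate · Asymptotic normality · Confidence regions

**Mathematics Subject Classification** 62G08 · 62G20 · 62G15 · 62M09 · 60F05

## 1 Introduction

Locating the peak of an unknown curve is a classical nonparametric problem. Since Parzen [14], the usual method has been to maximise a kernel estimate of the curve. For regression functions, see Müller [12] in fixed design and Ziegler [19] in random design. With $n$ independent observations and smoothness $\beta$, the minimax rate is $n^{-(\beta-1)/(2\beta+d)}$; see Tsybakov [16] and Akhavan et al. [1]. This paper asks what replaces that rate when the data form a continuous record.

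We first fix the framework. Let $(X_t,Y_t)_{t\in\mathbb R}$ be a measurable, strictly stationary, $\mathbb R^d\times\mathbb R^q$-valued process. The design $X$ is ergodic, has continuous paths and has a marginal density $f$. For a measurable $\psi:\mathbb R^q\to\mathbb R$ we suppose that
$$Z_t:=\psi(Y_t)=m(X_t)+\varepsilon_t,\tag{1.1}$$
where $\varepsilon$ is centred, square integrable and independent of $X$. Thus $m(x)=\mathbb E(\psi(Y_0)\mid X_0=x)$. The mode $\Theta$ is the maximiser of $m$ on a closed cube $\mathcal C$. We observe the process on $[0,T+1]$, the extra unit serving only to accommodate lags.

Bouzebda and Didi [6] studied the maximiser of the Nadaraya–Watson estimator, with bandwidth $h$, for ergodic continuous time data. Their Theorem 2.4 states an almost sure error bound which, for Lipschitz $m$, is of order $h+(\log T/(Th^d))^{1/2}$. Their relation (4.41) yields this order for the squared error. Their Theorem 2.5 is a central limit theorem, normalised by $(Th^{d+1})^{1/2}$ in the statement and by $(Th^{d+2})^{1/2}$ in the proof. The latter is the normalisation of a discrete sample of size $T$.

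It has been known since Castellana and Leadbetter [7] that irregular paths can reduce the variance of kernel estimators; see also Bosq [5], Blanke and Bosq [3] and Shen and Sun [15]. These works estimate the values of a density or of a regression function under quantitative dependence conditions. Their rates are never faster than $T^{-1/2}$, and the regularity of the error does not enter their exponents.

For the mode, the regularity of the error is decisive. If the increments of $X$ over a lag $\tau$ have size $\tau^H$, the path crosses a window of width $h$ in a time of order $\tau=h^{1/H}$. The shape of $m$ in that window is therefore carried by frequencies of order $1/\tau$. If the spectral density of $\varepsilon$ decays like $|\lambda|^{-\kappa}$, it is only of order $\tau^\kappa$ at these frequencies. Differencing at lag $\tau$ retains them and damps the lower ones.

The table summarises the results for a nondegenerate interior maximum, $\beta>2$, the designs of Example 2.1, and Gaussian errors with spectral density of exact order $(1+|\lambda|)^{-\kappa}$, $1<\kappa\le2$. The upper bounds hold under the more general conditions of Sect. 2.1, which require neither Gaussianity nor mixing.

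| Range | Accuracy for $\Theta$ |
|---|---|
| $\kappa<2H$, or $\kappa=2H=2$ | $T^{-(\beta-1)/(2\beta+d-\kappa/H)}$, minimax |
| $\kappa\ge2H$, $H<1$, $Hd>1$ | $T^{-(\beta-1)/(d-1/H)}$, minimax |
| $\kappa\ge2H$, $H<1$, $Hd=1$ | exponentially small in $T$ |
| $\kappa\ge2H$, $H<1$, $Hd<1$ | zero after an almost surely finite time |

Every entry is faster than the discrete time minimax rate. In the first range we also prove, under further scaling conditions, a central limit theorem with normalisation $(Th^{d+2-\kappa/H})^{1/2}$. Since $\kappa/H>1$, this is of larger order than both normalisations in [6].

Several ingredients have antecedents. Prewhitening was used in discrete time nonparametric regression by Xiao et al. [18], where it improves the constant. For a linear slope between Gaussian fields on a fixed domain, Datta and Stein [8] regress differences on differences and obtain consistency under a condition that reads $\kappa>2H$ here; see also Bolin and Wallin [4]. The recovery of a derivative from a quadratic covariation is familiar for Itô processes (Mykland and Zhang [13]), and is related to the true roughness of Friz and Shekhar [9]. Conditioning on the past and then applying the ergodic theorem is the method of Laib and Louani [11] and of [6]. Stagewise localisation of a maximum appears, for active designs, in Belitser et al. [2]. Our confidence regions use the batching principle, as in Ibragimov and Müller [10]. To the best of our knowledge, the rates for the mode, their optimality and the limit law are new.

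Section 2 gives the estimators, assumptions and results, and Sect. 3 some concluding remarks. The proofs are in Sect. 4. The Appendix verifies the assumptions for Example 2.1.

## 2 Main results

Write $B(x,r)$ for the closed ball, $\Delta_\tau V_t=V_{t+\tau}-V_t$ and $\mathcal F_t=\sigma(X_r:r\le t)$. Fix $\beta>2$ and $H\in(0,1]$, and let $\ell$ be the largest integer strictly less than $\beta$. Let $\phi(u)$ be the column vector of the monomials in $u\in\mathbb R^d$ of degrees $1,\dots,\ell$. Let $\mathbf E$ be the matrix selecting the linear ones, so that $\mathbf E\phi(u)=u$. The kernel $K:\mathbb R^d\to[0,1]$ is infinitely differentiable, equals $1$ on $B(0,3)$ and vanishes outside $B(0,4)$.

For a centre $x$ and a bandwidth $h$, put $\tau=h^{1/H}$ and
$$u_t=\frac{X_t-x}{h},\qquad K_t=K(u_t)K(u_{t+\tau}),\qquad D_t=\phi(u_{t+\tau})-\phi(u_t).$$
Let $\widehat{\mathbf a}$ minimise
$$\int_0^T(\Delta_\tau Z_t-\mathbf a^\top D_t)^2K_t\,dt,$$
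with $\widehat{\mathbf a}=0$ if the minimiser is not unique. Let $\mathcal U_h(x)$ be a maximiser over $B(x,2h)$ of the polynomial $\widehat P(y)=\widehat{\mathbf a}^\top\phi((y-x)/h)$. All ties are broken lexicographically.

The estimator applies this step at decreasing bandwidths. Set $b=b_T=\exp(-\sqrt{\log T})$, and split $\mathcal C$ into congruent cubic cells with side between $b/2$ and $b$. For each cell in which $X$ spends positive time during $[0,T]$, average $Z_t$ over that time. The pilot $x_0$ is the centre of a cell with the largest average, or the centre of $\mathcal C$ if there is no such cell.

Given $h_T=T^{-\gamma}$ with $\gamma>0$, and $T$ large, let $J$ be the largest integer with $2^Jh_T\le b^{1/3}$. Define
$$h_j=2^{J-j}h_T,\qquad x_{j+1}=\mathcal U_{h_j}(x_j)\quad(0\le j\le J),\qquad\widehat\Theta_T=x_{J+1}.$$

### 2.1 Assumptions

The first three assumptions are the basic ones.

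**(A.1)** The function $m$ belongs to the class $\mathcal H=\mathcal H(\beta,L,\mu,r_0)$, with $L,\mu,r_0>0$, of functions in $C^\ell(\mathbb R^d)$ such that:

(i) on $\mathcal C$, the partial derivatives of order at most $\ell$ are bounded by $L$, and those of order $\ell$ are $(\beta-\ell)$-Hölder with constant $L$;

(ii) there is a point $\Theta$ with $B(\Theta,r_0)\subset\mathcal C$ and $m(\Theta)-m(x)\ge\mu\|x-\Theta\|^2$ for all $x\in\mathcal C$.

**(A.2)** We have $\mathbb E\varepsilon_0\varepsilon_t=\frac1{2\pi}\int e^{it\lambda}s(\lambda)\,d\lambda$, where
$$s(\lambda)\le C\min(|\lambda|^{-\zeta},|\lambda|^{-\kappa}),\qquad0\le\zeta<1<\kappa\le2.$$

**(A.3)** The density $f$ is bounded on $\mathcal C$. There are $\delta>0$ and an $\mathcal F_{-\delta}$-measurable variable $\Lambda\in[0,1]$ with $\mathbb E\Lambda>0$ such that, for every small $\tau$, the conditional law of $(X_0,\tau^{-H}\Delta_\tau X_0)$ given $\mathcal F_{-\delta}$ dominates $\Lambda$ times Lebesgue measure on $\mathcal C\times B(0,1)$.

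Each of the remaining assumptions is needed for only some of the results.

**(A.4)** For $|r|\le1$ and $B(x,h)\subset\mathcal C$,
$$\mathbb E\big[\|X_r-X_0\|^2\mathbb 1\{X_0\in B(x,h)\}\big]\le Ch^d|r|^{2H}.$$

**(A.5)** We have $H<1$ and $\mathbb E\|\Delta_\tau X_0\|^2\le C\tau^{2H}$ for $\tau\le1$. There is a continuous process $(A_t)$ of positive definite matrices such that, with $\tau_k=2^{-k}$, almost surely and for all $t\ge0$,
$$\tau_k^{-2H}\int_0^t\Delta_{\tau_k}X_r(\Delta_{\tau_k}X_r)^\top dr\longrightarrow\int_0^tA_r\,dr.$$

**(A.6)** For $0<r\le1$ and $B(x,h)\subset\mathcal C$:

(i) $\mathbb P(X_0\in B(x,h),\,X_r\in B(x,h))\le Ch^{2d}r^{-Hd}$;

(ii) $\mathbb P(X_t\in B(x,h)\text{ for some }t\in[0,h^{1/H}])\le Ch^d$.

**(A.7)** (i) The density $f$ is continuous at $\Theta$. There is a continuous process $(W_v)_{v\in\mathbb R}$, with $W_0=0$ and $\|W_v\|\to\infty$ in probability as $|v|\to\infty$, having the following property. Put $u_t=(X_t-\Theta)/h$ and $\tau=h^{1/H}$. For all $k\ge1$, all $v_1,\dots,v_k$ and every continuous compactly supported $F$,
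$$h^{-d}\,\mathbb E[F(u_0,u_{\tau v_1},\dots,u_{\tau v_k})\mid\mathcal F_{-\delta}]$$
converges in $L^1$ as $h\to0$, and the limit has expectation
$$I(F)=f(\Theta)\int\mathbb EF(u,u+W_{v_1},\dots,u+W_{v_k})\,du.$$

(ii) We have $|\lambda|^\kappa s(\lambda)\to c_0>0$ as $|\lambda|\to\infty$. Either $\varepsilon$ is Gaussian, or $\varepsilon_t=\int g(t-r)\,d\mathbb L_r$, where $g\in L^1\cap L^2$ and $\mathbb L$ is a centred two-sided Lévy process of unit variance, independent of $X$.

For the lower bounds we suppose that $\mathcal H(\beta,L/2,2\mu,2r_0)$ is not empty, and we fix an element $m_0$ of it, with mode $\Theta_0$. In minimax statements the laws of $X$ and $\varepsilon$ are fixed, the data are $(X_t,Z_t)_{0\le t\le T+1}$, and only $m$ varies.

### Comments on hypotheses

A smooth function with a unique maximum on $\mathcal C$, which is interior and has a nonsingular Hessian, satisfies (A.1) for suitable constants. Condition (A.2) involves only second moments and allows long memory. The Ornstein–Uhlenbeck process has $\kappa=2$, and errors whose spectra decay faster also satisfy (A.2) with $\kappa=2$.

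Condition (A.3) takes the place of the conditional density assumptions of [6]. It concerns an increment as well as a position, but it asks for no smoothness and no rate in the ergodic theorem.

The error is treated differently from [6] for the following reason. Condition (A.6)(i) of that paper, read without absolute values as in its proofs, gives at $r=t$ that $\mathbb E\varepsilon_t\varepsilon_{t'}=0$ for $0\le t'<t$. By Fubini's theorem, $\mathbb E(\int_0^t\varepsilon_r\,dr)^2=0$ for every $t$, and so $\varepsilon_0=0$ almost surely. That condition thus describes noiseless data, which (A.2) includes. On the other hand, our requirements that $\beta>2$ and that the design increments be nondegenerate are additional to those of [6].

**Example 2.1** Let $\mathbb B$ be a two-sided $d$-dimensional Brownian motion, and let
$$X_t=\int_{-\infty}^tk(t-r)\,d\mathbb B_r+R_t,\qquad k(u)=u^{H_0-1/2}\chi(u)\quad(u>0).$$
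Here $H_0>0$, $H_0\ne1$, $\chi\in C^2[0,\infty)$, $\chi(0)\ne0$ and $k,k',k''\in L^2(1,\infty)$. The process $R$ is stationary, ergodic and independent of $\mathbb B$. It has $C^1$ paths, and $R$ and $\dot R$ are bounded by a constant.

With $H=\min(H_0,1)$, conditions (A.3), (A.4) and (A.7)(i) hold. If $H<1$, so do (A.5) and (A.6). With $R=0$, the class contains Ornstein–Uhlenbeck, fractional Ornstein–Uhlenbeck and Matérn processes. If $R$ is a sinusoid with a uniform random phase, the design is neither Gaussian nor mixing.

### 2.2 Theoretical properties

#### 2.2.1 Consistency

Put
$$v_T(h)=(Th^{d+2-\kappa/H})^{-1/2},\qquad e_T(h)=h^{\beta-1}+v_T(h),\qquad T'=2^{\lfloor\log_2T\rfloor}.$$

**Theorem 2.2** *Assume (A.1)–(A.3), $\kappa\le2H$ and $0<\gamma<1/(d+4-\kappa/H)$. Then*
$$\lim_{M\to\infty}\limsup_{T\to\infty}\sup_{m\in\mathcal H}\mathbb P\big(\|\widehat\Theta_T-\Theta\|>Me_T(h_T)\big)=0.$$
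*For every $a>1/2$, we also have $\|\widehat\Theta_{T'}-\Theta\|=O(e_T(h_T)(\log T)^a)$ almost surely. For $\gamma=1/(2\beta+d-\kappa/H)$, the quantity $e_T(h_T)$ is twice*
$$r_T=T^{-(\beta-1)/(2\beta+d-\kappa/H)}.$$

The matching lower bound holds for each individual design satisfying (A.4), even if the laws of $X$ and $\varepsilon$ are known.

**Theorem 2.3** *Let $1<\kappa<2H$, or $\kappa=2H=2$. Assume (A.4), that $f$ is bounded on $\mathcal C$, and that $\varepsilon$ is Gaussian with spectral density bounded below by a positive multiple of $(1+|\lambda|)^{-\kappa}$. Then, for some $c>0$,*
$$\liminf_{T\to\infty}\ \inf_{\Theta_T^*}\ \sup_{m\in\mathcal H}\mathbb P\big(\|\Theta_T^*-\Theta\|\ge c\,r_T\big)>0,$$
*where the infimum is over all estimators.*

When $\kappa\ge2H$ and $H<1$, the accuracy is governed instead by
$$\rho_T=\min_{0\le t\le T}\|X_t-\Theta\|.$$
Part 1 of the next theorem shows that the derivatives of $m$ along the path can then be computed from the record. This allows the following estimator. Compute the pilot $x_0$ from $[0,T']$, and put $b=b_{T'}$. Among the points $X_t$, $0\le t\le T$, that lie in $B(x_0,b^{1/3})$, let $x^*$ minimise $\|\nabla m\|$. Let $\widetilde\Theta_T$ maximise over $B(x^*,b^{1/3})$ the Taylor polynomial of degree $\ell$ of $m$ at $x^*$, whose constant term is not needed. If there is no such point, put $\widetilde\Theta_T=x_0$.

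**Theorem 2.4** *Assume (A.1)–(A.3), (A.5) and $\kappa\ge2H$.*

1. *The partial derivatives of $m$ of orders $1,\dots,\ell$ at the points $X_t$, $0\le t\le T$, are almost surely given by measurable functionals of the record that do not depend on $m$.*

2. *The inequality*
$$\|\widetilde\Theta_T-\Theta\|\le C\rho_T^{\beta-1}$$
*holds almost surely for all large $T$. It also holds with probability tending to one uniformly over $\mathcal H$.*

3. *There is $c>0$ such that, for all small $h$, all $T$ and every estimator $\Theta_T^*$,*
$$\sup_{m\in\mathcal H}\mathbb P\big(\|\Theta_T^*-\Theta\|\ge ch^{\beta-1}\big)\ge\tfrac12\,\mathbb P\Big(\min_{0\le t\le T+1}\|X_t-\Theta_0\|>h\Big).$$

**Corollary 2.5** *Assume in addition (A.6).*

1. *If $Hd>1$, then $\|\widetilde\Theta_T-\Theta\|=O_{\mathbb P}(T^{-(\beta-1)/(d-1/H)})$ uniformly over $\mathcal H$. The conclusion of Theorem 2.3 holds with this rate in place of $r_T$.*

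2. *If $Hd=1$, then $\lim_{a\downarrow0}\limsup_{T\to\infty}\sup_{m\in\mathcal H}\mathbb P(\|\widetilde\Theta_T-\Theta\|>e^{-aT})=0$.*

3. *If $Hd<1$, then almost surely $\widetilde\Theta_T=\Theta$ for all large $T$.*

For an Ornstein–Uhlenbeck design we have $H=1/2$, so every error satisfying (A.2) falls in this range. The mode is then recovered exactly for $d=1$, at an exponential rate for $d=2$, and at the minimax rate $T^{-(\beta-1)/(d-2)}$ for $d\ge3$.

#### 2.2.2 Asymptotic normality

Let $\Phi(u,u')=K(u)K(u')(\phi(u')-\phi(u))$, and define
$$\mathbf G=\int\mathbb E\big[\Phi(u,u+W_1)(\phi(u+W_1)-\phi(u))^\top\big]du,$$
$$\Gamma(v)=\int\mathbb E\big[\Phi(u,u+W_1)\Phi(u+W_v,u+W_{v+1})^\top\big]du.$$
Put
$$\mathcal Q(\lambda)=c_0|e^{i\lambda}-1|^2|\lambda|^{-\kappa},\qquad\mathcal R(v)=\frac1{2\pi}\int e^{iv\lambda}\mathcal Q(\lambda)\,d\lambda.$$
The function $\mathcal R$ is the covariance of a fractional Gaussian noise of index $(\kappa-1)/2\le1/2$. It is a multiple of $|v+1|^{\kappa-1}+|v-1|^{\kappa-1}-2|v|^{\kappa-1}$, and so is integrable. Finally, let
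$$\Sigma=\int\mathcal R(v)\Gamma(v)\,dv,\qquad V=\frac1{f(\Theta)}[\nabla^2m(\Theta)]^{-1}\mathbf E\,\mathbf G^{-1}\Sigma\,\mathbf G^{-1}\mathbf E^\top[\nabla^2m(\Theta)]^{-1}.$$

**Theorem 2.6** *Assume (A.1)–(A.3), (A.7), $\kappa\le2H$ and*
$$\frac1{2\beta+d-\kappa/H}<\gamma<\frac1{d+4-\kappa/H}.$$
*Then $\mathbf G$, $\Sigma$ and $V$ are positive definite, and*
$$\sqrt{Th_T^{\,d+2-\kappa/H}}\;(\widehat\Theta_T-\Theta)\xrightarrow{\mathcal D}N(0,V).$$
*More generally, fix $p\ge1$ and compute $\widehat\Theta_T^{(k)}$ in the same way from $[(k-1)T,kT+1]$, for $k=1,\dots,p$. The $p$ normalised errors converge jointly to independent $N(0,V)$ vectors.*

**Confidence set**

Take $p>d$ and a record of length $pT+1$. Let $\overline\Theta$ and $\mathbf S$ be the sample mean and the sample covariance matrix, with divisor $p-1$, of the $\widehat\Theta_T^{(k)}$. Let $F_{d,p-d}(1-\alpha)$ be the $(1-\alpha)$-quantile of Fisher's distribution. By Theorem 2.6, the continuous mapping theorem and the law of Hotelling's statistic, the ellipsoid
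$$\Big\{\theta:\ p(\overline\Theta-\theta)^\top\mathbf S^{-1}(\overline\Theta-\theta)\le\frac{d(p-1)}{p-d}F_{d,p-d}(1-\alpha)\Big\}$$
covers $\Theta$ with probability tending to $1-\alpha$. Its diameter is $O_{\mathbb P}(v_T(h_T))$. No estimate of $f$, $c_0$, the law of $W$ or the Hessian is required.

**Remark 2.7** Let the error in (1.1) be $\sigma(X_t)\varepsilon_t$, with $\sigma$ Lipschitz on $\mathcal C$ and $\zeta=0$. Its increment is
$$\sigma(\Theta)\Delta_\tau\varepsilon_t+(\sigma(X_{t+\tau})-\sigma(\Theta))\Delta_\tau\varepsilon_t+(\sigma(X_{t+\tau})-\sigma(X_t))\varepsilon_t.$$
In the proofs of Theorems 2.2 and 2.6, increments are integrated against weights $w$ that vanish unless $X_t,X_{t+\tau}\in B(\Theta,5h)$. By Lemma 4.2, the last two terms then contribute a conditional second moment of at most $Ch^2\|w\|_2^2=C\tau^{2H}\|w\|_2^2$. The bound for the pilot is unchanged. Hence Theorem 2.2 remains true. If $\kappa<2H$ and $\sigma(\Theta)\ne0$, so does Theorem 2.6, with $V$ multiplied by $\sigma^2(\Theta)$.

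## 3 Concluding remarks

Under the conditions above, the accuracy with which a continuous record locates the mode depends on the short time behaviour of the design and of the error. Ergodicity is enough to control the long time behaviour. For $H<1$ the optimal rate jumps at $\kappa=2H$, and the threshold itself belongs to the faster regime.

Some questions are left open. The estimators use $H$ and $\beta$, and the bandwidth of $\widehat\Theta_T$ also uses $\kappa$; adaptation is not treated. For differentiable designs and error spectra decaying faster than $\lambda^{-2}$, Theorem 2.2 applies with $\kappa=2$, but we do not claim that it is optimal. For $Hd=1$, our only lower bound is part 3 of Theorem 2.4. Finally, $\widetilde\Theta_T$ uses arbitrarily fine increments, and it would be of interest to know how much of its accuracy survives discrete sampling.

## 4 Proofs

The constants $c,C>0$ may change from line to line. They do not depend on $T$, $h$ or $m\in\mathcal H$. Inequalities between symmetric matrices refer to the positive semidefinite order.

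By (A.1), $\nabla m(\Theta)=0$ and $\nabla^2m(\Theta)\le-2\mu I$. The Hessians of the class are equicontinuous on $\mathcal C$, so there is $r_1\in(0,r_0]$, independent of $m$, such that
$$\nabla^2m\le-\tfrac32\mu I\quad\text{on }B(\Theta,r_1).\tag{4.1}$$
Suppose that a polynomial $P$ satisfies $\nabla^2P\le-\mu I$ on a ball containing $\Theta$, and that $x'$ maximises $P$ on this ball. Then
$$0\le P(x')-P(\Theta)\le\|\nabla P(\Theta)\|\|x'-\Theta\|-\tfrac\mu2\|x'-\Theta\|^2,$$
whence
$$\|x'-\Theta\|\le2\mu^{-1}\|\nabla P(\Theta)\|.\tag{4.2}$$

For a functional $\xi$ of the path $X$, let $\xi_t$ be the same functional of the shifted path $X_{t+\cdot}$, and put $\bar\xi=\mathbb E[\xi\mid\mathcal F_{-\delta}]$. By stationarity, $\bar\xi_t=\mathbb E[\xi_t\mid\mathcal F_{t-\delta}]$. Define
$$\Omega_T=\Big\{\frac1T\int_0^T\Lambda_t\,dt\ge\frac12\mathbb E\Lambda\Big\}.$$
This event does not depend on $m$. By Birkhoff's theorem, almost surely it occurs for all large $T$.

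**Lemma 4.1** *If $\xi$ is $\mathcal F_1$-measurable and square integrable, then*
$$\mathbb E\Big(\frac1T\int_0^T(\xi_t-\bar\xi_t)\,dt\Big)^2\le\frac{2(1+\delta)}T\,\mathbb E\xi^2.$$

**Proof of Lemma 4.1** If $t\ge r+1+\delta$, then $\xi_r-\bar\xi_r$ is $\mathcal F_{t-\delta}$-measurable, and so is orthogonal to $\xi_t-\bar\xi_t$. The remaining covariances are bounded by $\mathbb E\xi^2$. $\square$

**Lemma 4.2** *Assume (A.2). Let $w$ be a square integrable function with bounded support, depending measurably on $X$. Then*
$$\mathbb E\Big[\Big(\int w_t\Delta_\tau\varepsilon_t\,dt\Big)^2\Bigm|X\Big]\le C\tau^\kappa\|w\|_2^2.$$
*If $w$ vanishes outside $[0,T]$, with $T\ge1$, then $\mathbb E[(\int w_t\varepsilon_t\,dt)^2\mid X]\le CT^\zeta\|w\|_2^2$.*

**Proof of Lemma 4.2** Let $\widehat w(\lambda)=\int e^{i\lambda t}w_t\,dt$. By independence, the first conditional moment equals
$$\frac1{2\pi}\int|\widehat w(\lambda)|^2|e^{i\lambda\tau}-1|^2s(\lambda)\,d\lambda.\tag{4.3}$$
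Since $\kappa\le2$, we have $|e^{i\lambda\tau}-1|^2\le4|\lambda\tau|^\kappa$, and Plancherel's identity gives the first bound.

The second moment is $\frac1{2\pi}\int|\widehat w|^2s$. On $|\lambda|>1/T$ use $s\le CT^\zeta$. On $|\lambda|\le1/T$ use $|\widehat w|^2\le T\|w\|_2^2$ and $\int_{|\lambda|\le1/T}s\le CT^{\zeta-1}$. $\square$

The next lemma deals with the pilot.

**Lemma 4.3** *Assume (A.1)–(A.3). For large $T$, outside a subset of $\Omega_T$ of probability at most $Cb$, the following holds on $\Omega_T$: every cell is visited during $[0,T]$, and $\|x_0-\Theta\|\le Cb^{1/2}$.*

**Proof of Lemma 4.3** For a cell $Q$, take $\xi=\mathbb 1\{X_0\in Q\}$. By (A.3), $\bar\xi\ge c\Lambda b^d$ and $\mathbb E\xi^2\le Cb^d$. By Lemma 4.1 and Chebyshev's inequality, the time spent in $Q$ is at least $cTb^d$ on $\Omega_T$, except with probability $C/(Tb^d)$.

When this lower bound holds, Lemma 4.2 shows that the average of $\varepsilon$ over that time exceeds $b$ in absolute value with conditional probability at most $CT^{\zeta-1}b^{-d-2}$. There are at most $Cb^{-d}$ cells, and $T^{\zeta-1}b^{-2d-2}\le b$ for large $T$.

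Outside these exceptional events, each cell average of $Z$ is within $Cb$ of every value of $m$ on the cell. Hence $m(\Theta)-m(x_0)\le Cb$, and (A.1)(ii) gives the result. $\square$

We now study one step of the procedure. Put
$$\mathbf G_T(x)=\frac1{Th^d}\int_0^TK_tD_tD_t^\top dt,\qquad S_T(x)=\frac1{Th^d}\int_0^TK_tD_t\,\Delta_\tau\varepsilon_t\,dt,$$
$$N_T=\frac1{Th^d}\int_0^T\mathbb 1\{X_t\in B(\Theta,5h)\}\,dt.$$
For small $h$ we have $\mathbb EN_T\le C$.

**Lemma 4.4** *Assume (A.1) and (A.3). There is $c_1>0$ such that, for small $h$, the event*
$$\mathcal G(h)=\{\mathbf G_T(x)\ge c_1I\text{ for all }x\in B(\Theta,h)\}$$
*satisfies $\mathbb P(\Omega_T\setminus\mathcal G(h))\le C/(Th^d)$.*

**Proof of Lemma 4.4** Let $u_t^0$ and $D_t^0$ correspond to the centre $\Theta$, and take
$$\xi=h^{-d}\,\mathbb 1\{\|u_0^0\|\le1,\ \|u_\tau^0-u_0^0\|\le1\}\,D_0^0(D_0^0)^\top.$$
Since $u_\tau^0-u_0^0=\tau^{-H}\Delta_\tau X_0$, condition (A.3) gives $\bar\xi\ge\Lambda\mathbf G_0$, where
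$$\mathbf G_0=\int_{\|u\|\le1}\int_{\|v\|\le1}(\phi(u+v)-\phi(u))(\phi(u+v)-\phi(u))^\top dv\,du.$$
The matrix $\mathbf G_0$ is positive definite, because a polynomial without constant term that is constant on a ball is zero. Also $\mathbb E\|\xi\|^2\le Ch^{-d}$. Applying Lemma 4.1 entrywise, we get $T^{-1}\int_0^T\xi_t\,dt\ge\frac14(\mathbb E\Lambda)\mathbf G_0$ on $\Omega_T$, except with probability $C/(Th^d)$.

Let $x=\Theta+hy$ with $\|y\|\le1$. Then $K_t=1$ whenever $\xi_t\ne0$. Moreover $D_t=\Pi(y)D_t^0$, where $\Pi(y)$ represents translation on polynomials modulo constants. Its inverse $\Pi(-y)$ is bounded for $\|y\|\le1$. The lemma follows from
$$\mathbf G_T(x)\ge\Pi(y)\Big(\frac1T\int_0^T\xi_t\,dt\Big)\Pi(y)^\top.\qquad\square$$

**Proposition 4.5** *Assume (A.1)–(A.3) and $\kappa\le2H$. For small $h$ there are an event $\mathcal E(h)\subset\mathcal G(h)$ and a variable $\eta(h)\ge0$ with*
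$$\mathbb E\eta(h)^2\le Ce_T(h)^2,\qquad\mathbb P(\Omega_T\setminus\mathcal E(h))\le Ce_T(h)^2/h^2,$$
*such that on $\mathcal E(h)$, for all $x\in B(\Theta,h)$,*
$$\|\mathcal U_h(x)-\Theta\|\le C\eta(h)\le h/2.$$

**Proof of Proposition 4.5** Write $x=\Theta+hy$ with $\|y\|\le1$. The partial derivatives in $y$ of $K_tD_t$, of orders $0$ to $d+1$, are bounded by $C\mathbb 1\{X_t\in B(\Theta,5h)\}$. By Lemma 4.2, the corresponding derivatives of $S_T(\Theta+hy)$ have second moments at most
$$C\tau^\kappa/(Th^d)=Ch^2v_T(h)^2.$$
The Sobolev space $W^{d+1,2}$ of the unit ball embeds in $C^1$, so
$$\mathbb E\|S_T(\Theta+h\,\cdot)\|_{C^1(B(0,1))}^2\le Ch^2v_T(h)^2.\tag{4.4}$$
The variable
$$\eta(h)=h^{\beta-1}(1+N_T^{1/2})+h^{-1}\|S_T(\Theta+h\,\cdot)\|_{C^1(B(0,1))}$$
therefore has the stated second moment.

Let $P_x=m(x)+\mathbf a(x)^\top\phi((\cdot-x)/h)$ be the Taylor polynomial of $m$ at $x$. On $\mathcal G(h)$,
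$$\widehat{\mathbf a}-\mathbf a(x)=\mathbf G_T(x)^{-1}S_T(x)+\mathbf z,\qquad\|\mathbf z\|\le Ch^\beta N_T^{1/2}.\tag{4.5}$$
Indeed, $\mathbf z$ is the weighted least squares coefficient for the increments of $(m-P_x)(X_t)$, and these are bounded by $Ch^\beta$ where $K_t\ne0$. A projection does not increase norms, so $\mathbf z^\top\mathbf G_T(x)\mathbf z\le Ch^{2\beta}N_T$.

It follows that $\|\widehat{\mathbf a}-\mathbf a(x)\|\le Ch\eta(h)$. Together with Taylor's formula, this gives
$$\|\nabla\widehat P-\nabla m\|+h\|\nabla^2\widehat P-\nabla^2m\|\le C\eta(h)\quad\text{on }B(x,2h).\tag{4.6}$$
Let $\mathcal E(h)=\mathcal G(h)\cap\{\eta(h)\le c_2h\}$, with $c_2$ small. On this event, (4.1) and (4.6) give $\nabla^2\widehat P\le-\mu I$ on $B(x,2h)$. The error bound now follows from (4.2) and (4.6). The probability bound follows from Markov's inequality, Lemma 4.4 and $1/(Th^d)\le v_T(h)^2/h^2$. $\square$

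**Proof of Theorem 2.2**

Suppose that the conclusion of Lemma 4.3 and all the events $\mathcal E(h_j)$ hold. For large $T$ we have $\|x_0-\Theta\|\le Cb^{1/2}\le h_0$. By induction, Proposition 4.5 gives $\|x_j-\Theta\|\le h_j$ for all $j\le J$, and
$$\|x_J-\Theta\|\le C\eta(2h_T),\qquad\|\widehat\Theta_T-\Theta\|\le C\eta(h_T)\le h_T/2.\tag{4.7}$$
Summing two geometric series, we get
$$\sum_{j=0}^J\frac{e_T(h_j)^2}{h_j^2}\le Ch_0^{2(\beta-2)}+\frac C{Th_T^{d+4-\kappa/H}}\le Cb^c,$$
because the second term is a negative power of $T$. Hence
$$\mathbb P\big(\Omega_T\cap\{\|\widehat\Theta_T-\Theta\|>Me_T(h_T)\}\big)\le CM^{-2}+Cb_T^c.$$
This proves the first assertion. For $T=2^n$ and $M=n^a$, the right-hand side is summable in $n$. The almost sure assertion follows from the Borel–Cantelli lemma, since $e_{T'}(h_{T'})\le Ce_T(h_T)$. $\square$

Both lower bounds use the same perturbation.

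**Lemma 4.6** *For small $h$ there is a smooth function $g_h$ supported in $B(\Theta_0,h)$, with $|g_h|\le Ch^\beta$ and $\|\nabla g_h\|\le Ch^{\beta-1}$, such that $m_1=m_0+g_h\in\mathcal H$. The mode $\Theta_1$ of $m_1$ satisfies $\|\Theta_1-\Theta_0\|\ge2ch^{\beta-1}$.*

**Proof of Lemma 4.6** Take $g_h=h^\beta g_*((\cdot-\Theta_0)/h)$, where $g_*$ is smooth, supported in the unit ball, and has $\nabla g_*(0)\ne0$. Multiplying $g_*$ by a small constant ensures (A.1)(i).

We have $\nabla^2m_0(\Theta_0)\le-4\mu I$ and $\|\nabla^2g_h\|\le Ch^{\beta-2}$. So, for small $h$, $\nabla^2m_1\le-2\mu I$ on a fixed ball around $\Theta_0$. A maximiser $\Theta_1$ of $m_1$ on $\mathcal C$ satisfies $\mu\|\Theta_1-\Theta_0\|^2\le\sup|g_h|\to0$. It is thus a critical point, and the inequality in (A.1)(ii) holds on that ball. Outside the ball, for small $h$,
$$m_1(\Theta_1)-m_1(x)\ge2\mu\|x-\Theta_0\|^2-2\sup|g_h|\ge\mu\|x-\Theta_1\|^2.$$
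Finally, $h^{\beta-1}\|\nabla g_*(0)\|=\|\nabla m_1(\Theta_0)\|\le C\|\Theta_1-\Theta_0\|$. $\square$

**Proof of Theorem 2.3**

Take $h=T^{-1/(2\beta+d-\kappa/H)}$. Let $\mathcal K$ be the Kullback divergence between the laws of the record under $m_1$ and $m_0$.

Let $\theta$ be the continuous function that equals $1$ on $[0,T+1]$, vanishes outside $[-1,T+2]$ and is linear on the two remaining intervals. Put $w_t=\theta(t)g_h(X_t)$. Given $X$, the two laws are restrictions of Gaussian laws that differ by the shift $w$. The Cameron–Martin formula and the data processing inequality give
$$\mathcal K\le\frac1{4\pi}\int\frac{\mathbb E|\widehat w(\lambda)|^2}{s(\lambda)}\,d\lambda.$$
Write $\mathbb Eg_h(X_0)g_h(X_r)=\int e^{ir\omega}\nu(d\omega)$. Then $\mathbb E|\widehat w(\lambda)|^2=\int|\widehat\theta(\lambda-\omega)|^2\nu(d\omega)$. We also have
$$(1+|\lambda|)^\kappa\le(1+|\lambda-\omega|)^2(1+|\omega|)^\kappa,\qquad\int(1+\lambda^2)|\widehat\theta(\lambda)|^2d\lambda\le CT.$$
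Therefore
$$\mathcal K\le CT\int(1+|\omega|^\kappa)\,\nu(d\omega).$$

The total mass of $\nu$ is at most $Ch^{2\beta+d}$. The difference $g_h(X_r)-g_h(X_0)$ vanishes unless $X_0$ or $X_r$ lies in $B(\Theta_0,h)$. The bounds on $g_h$, together with (A.4) at $r$ and $-r$, thus give for $r>0$
$$\int|e^{ir\omega}-1|^2\nu(d\omega)=\mathbb E(g_h(X_r)-g_h(X_0))^2\le Ch^{2\beta+d}\min(1,r^{2H}/h^2).$$
If $\kappa<2H$, integrate this against $r^{-1-\kappa}dr$, and use that $\int_0^\infty|e^{ir\omega}-1|^2r^{-1-\kappa}dr$ is a positive multiple of $|\omega|^\kappa$. If $\kappa=2H=2$, divide by $r^2$, let $r\to0$ and use Fatou's lemma. In both cases
$$\int|\omega|^\kappa\nu(d\omega)\le Ch^{2\beta+d-\kappa/H},$$
and so $\mathcal K\le C$.

Every test between two laws with divergence at most $C$ has maximal error probability at least $e^{-C}/4$ [17, Theorem 2.2]. Since $\|\Theta_1-\Theta_0\|\ge2cr_T$, the theorem follows. $\square$

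**Proof of Theorem 2.4**

*Part 1.* For a real process $U$, put
$$[U]_k(t)=\tau_k^{-2H}\int_0^t\Delta_{\tau_k}X_r\,\Delta_{\tau_k}U_r\,dr.$$
Let $F\in C^1(\mathbb R^d)$. By continuity of the path, uniformly for $r\in[0,t]$,
$$F(X_{r+\tau_k})-F(X_r)=(\Delta_{\tau_k}X_r)^\top(\nabla F(X_r)+o(1)).$$
The matrix measures in (A.5) have total variation controlled by their traces, which are almost surely bounded on $[0,t]$. Approximating $r\mapsto\nabla F(X_r)$ uniformly by step functions, we obtain almost surely
$$[F(X)]_k(t)\longrightarrow\int_0^tA_r\nabla F(X_r)\,dr\quad\text{for all }t\ge0.\tag{4.8}$$

We remove the error by averaging over scales, which also covers the critical case $\kappa=2H$. Since $0<H<1$ and $\kappa\ge2H$,
$$s(\lambda)\sum_{k\ge1}\tau_k^{-2H}|e^{i\lambda\tau_k}-1|^2\le Cs(\lambda)\min(\lambda^2,|\lambda|^{2H})\le C.\tag{4.9}$$
Let $w_k=\tau_k^{-H}(\Delta_{\tau_k}X)\mathbb 1_{[0,t]}$, so that $\mathbb E\|w_k\|_2^2\le Ct$. By the Cauchy–Schwarz inequality in $k$, (4.9) and Plancherel's identity,
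$$\mathbb E\Big\|\frac1n\sum_{k=1}^n[\varepsilon]_k(t)\Big\|^2=\frac1{2\pi n^2}\,\mathbb E\int\Big\|\sum_{k=1}^n\widehat w_k(\lambda)\frac{e^{i\lambda\tau_k}-1}{\tau_k^H}\Big\|^2s(\lambda)\,d\lambda\le\frac{Ct}n.$$
This is summable along $n=j^2$. With (4.8) we get, almost surely and for all rational $t\ge0$,
$$\lim_{j\to\infty}j^{-2}\sum_{k=1}^{j^2}[Z]_k(t)=\int_0^tA_r\nabla m(X_r)\,dr.$$

By (A.5), the continuous and invertible process $A$ is itself a functional of the record. Differentiating in $t$ therefore recovers $\nabla m(X_t)$ on $[0,T]$. Once a partial derivative $F$ of $m$ of order less than $\ell$ is known along the path, (4.8) recovers $\nabla F(X_t)$ for $t<T$, and continuity gives it at $t=T$. Induction completes the proof of part 1.

*Part 2.* Work on the event of Lemma 4.3 at time $T'$. Its probability tends to one uniformly over $\mathcal H$. Since $\sum_nb_{2^n}<\infty$, almost surely it occurs for all large $T$.

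On this event $\rho_T\le\sqrt d\,b$, because the cell of $\Theta$ is visited. For large $T$, a point of the path nearest to $\Theta$ thus lies in $B(x_0,b^{1/3})\subset B(\Theta,r_1)$. On the latter ball, (4.1) and (A.1) give
$$\mu\|x-\Theta\|\le\|\nabla m(x)\|\le C\|x-\Theta\|.$$
Hence $\|x^*-\Theta\|\le C\rho_T\le Cb$.

For large $T$, the Taylor polynomial $P$ at $x^*$ has Hessian at most $-\mu I$ on $B(x^*,b^{1/3})$, and this ball contains $\Theta$. Moreover
$$\|\nabla P(\Theta)\|=\|\nabla P(\Theta)-\nabla m(\Theta)\|\le C\|x^*-\Theta\|^{\beta-1}.$$
Now apply (4.2).

*Part 3.* Generate the records under $m_0$ and $m_1$ of Lemma 4.6 from the same pair $(X,\varepsilon)$. They coincide when the path avoids $B(\Theta_0,h)$. On that event, any estimate is at distance at least $ch^{\beta-1}$ from one of $\Theta_0$ and $\Theta_1$. $\square$

**Proof of Corollary 2.5**

For small $h$, take $\xi=h^{-d}\int_0^1\mathbb 1\{X_r\in B(\Theta,h)\}\,dr$. By (A.3) and the tower property,
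$$\bar\xi\ge c\Lambda',\qquad\Lambda'=\mathbb E\Big[\int_0^1\Lambda_r\,dr\Bigm|\mathcal F_{-\delta}\Big],\qquad\mathbb E\Lambda'=\mathbb E\Lambda.$$
By (A.6)(i) and the boundedness of $f$,
$$\mathbb E\xi^2\le C\int_0^1\min(h^{-d},r^{-Hd})\,dr\le C\vartheta(h),$$
where $\vartheta(h)$ equals $h^{1/H-d}$, $\log(1/h)$ or $1$ according as $Hd>1$, $Hd=1$ or $Hd<1$.

If $\rho_T>h$, then $\int_0^{T-1}\xi_t\,dt=0$. Lemma 4.1 and the ergodic theorem for $\Lambda'$ therefore give
$$\mathbb P(\rho_T>h)\le o(1)+C\vartheta(h)/T,$$
where the term $o(1)$ depends on neither $h$ nor $\Theta$.

For $Hd>1$ take $h=MT^{-1/(d-1/H)}$ with $M$ large. For $Hd=1$ take $h=e^{-aT}$. For $Hd<1$ let $h\downarrow0$, which gives $\mathbb P(\rho_T>0)\to0$; since $\rho_T$ is nonincreasing, almost surely it is eventually zero. The three upper bounds now follow from part 2 of Theorem 2.4.

For the lower bound, cover $[0,T+1]$ by intervals of length $h^{1/H}$. By (A.6)(ii), the path meets $B(\Theta_0,h)$ with probability at most $CTh^{d-1/H}$. This is at most $1/2$ if $h$ is a small multiple of $T^{-1/(d-1/H)}$. Part 3 of Theorem 2.4 completes the proof. $\square$

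In the rest of this section, the assumptions of Theorem 2.6 are in force. We write $h=h_T$, $v_T=v_T(h_T)$ and $u_t=(X_t-\Theta)/h$.

**Lemma 4.7** *For $F$ as in (A.7)(i),*
$$\frac1{Th^d}\int_0^TF(u_t,u_{t+\tau v_1},\dots,u_{t+\tau v_k})\,dt\longrightarrow I(F)\quad\text{in }L^1.$$

**Proof of Lemma 4.7** For small $h$, the variable $\xi=h^{-d}F(u_0,u_{\tau v_1},\dots,u_{\tau v_k})$ is $\mathcal F_1$-measurable, and $\mathbb E\xi^2\le Ch^{-d}$. Since $Th^d\to\infty$, Lemma 4.1 allows us to replace $\xi_t$ by $\bar\xi_t$. By stationarity, replacing $\bar\xi$ by its limit $\xi^*$ changes the time average by at most $\mathbb E|\bar\xi-\xi^*|\to0$ in $L^1$. The mean ergodic theorem applies to the fixed variable $\xi^*$. $\square$

In particular, $\mathbf G_T(\Theta)\to f(\Theta)\mathbf G$. By Lemma 4.4, $f(\Theta)>0$ and $\mathbf G$ is positive definite. So is $\Gamma(0)$, whose integrand differs from that of $\mathbf G$ only in that the kernel weights are squared.

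**Lemma 4.8** *The matrix $\Sigma$ is positive definite. Let $S_T^{(k)}$ be $S_T(\Theta)$ computed on the $k$th segment. The vectors $S_T^{(k)}/(hv_T)$, $1\le k\le p$, converge jointly to independent $N(0,f(\Theta)\Sigma)$ vectors.*

**Proof of Lemma 4.8** Fix vectors $\mathbf c_1,\dots,\mathbf c_p$, not all zero. Put $w_t=\mathbf c_k^\top\Phi(u_t,u_{t+\tau})$ on $[(k-1)T,kT)$, and $w_t=0$ outside $[0,pT)$. By the Cramér–Wold device, it suffices to study
$$\Xi_T=\sum_k\frac{\mathbf c_k^\top S_T^{(k)}}{hv_T}=(Th^d\tau^\kappa)^{-1/2}\int w_t\Delta_\tau\varepsilon_t\,dt.$$

*(a) The conditional variance.* By (4.3), the variance of $\Xi_T$ given $X$ is $\sigma_T^2=\int\mathcal Q_\tau\,d\nu_T$, where
$$\mathcal Q_\tau(\lambda)=|e^{i\lambda}-1|^2\tau^{-\kappa}s(\lambda/\tau),\qquad\nu_T(d\lambda)=\frac{|\widehat w(\lambda/\tau)|^2}{2\pi Th^d\tau}\,d\lambda.$$
The Fourier transform of $\nu_T$ is
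$$\Gamma_T(v)=\frac1{Th^d}\int w_tw_{t+\tau v}\,dt,$$
and $\mathbb E|\Gamma_T(v)|\le\mathbb E\Gamma_T(0)\le C$. For fixed $v$, the ends of the segments contribute $O(\tau/(Th^d))$. Lemma 4.7 therefore gives
$$\Gamma_T(v)\longrightarrow\Gamma_*(v)=f(\Theta)\sum_k\mathbf c_k^\top\Gamma(v)\mathbf c_k\quad\text{in }L^1.$$

The function $\Gamma_*$ is continuous, and it is positive definite as a limit of such functions. By Bochner's theorem it is the Fourier transform of a finite measure $\nu_*$, of mass $\Gamma_*(0)>0$. Moreover $|\Gamma_*(v)|\le C\mathbb P(\|W_v\|\le8)\to0$ as $|v|\to\infty$, so $\nu_*$ has no atoms.

If $\varphi$ is the Fourier transform of an integrable function, Fubini's theorem and dominated convergence give $\int\varphi\,d\nu_T\to\int\varphi\,d\nu_*$ in $L^1$. By uniform approximation, the same holds for every continuous $\varphi$ vanishing at infinity, and in particular for $\mathcal Q$.

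By (A.2), the functions $\mathcal Q_\tau$ are uniformly bounded. By (A.7)(ii), they converge to $\mathcal Q$ uniformly on $|\lambda|\ge a$ for every $a>0$. Hence
$$\limsup_{T\to\infty}\mathbb E\int|\mathcal Q_\tau-\mathcal Q|\,d\nu_T\le C\nu_*([-2a,2a]),$$
and the right-hand side tends to zero with $a$. We conclude that, in $L^1$,
$$\sigma_T^2\longrightarrow\sigma_*^2=\int\mathcal Q\,d\nu_*=\int\mathcal R(v)\Gamma_*(v)\,dv=f(\Theta)\sum_k\mathbf c_k^\top\Sigma\mathbf c_k.$$
The limit is positive, because $\nu_*$ is nonzero and atomless while $\mathcal Q$ has only countably many zeros. Stationarity and (A.7)(i) give $\Gamma(-v)=\Gamma(v)^\top$, so $\Sigma$ is symmetric. It is therefore positive definite.

*(b) The limit law.* For Gaussian errors, $\Xi_T$ is conditionally $N(0,\sigma_T^2)$, and the claim follows.

In the Lévy case, the stochastic Fubini theorem gives $\Xi_T=\int g_T(r)\,d\mathbb L_r$, with
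$$g_T(r)=(Th^d\tau^\kappa)^{-1/2}\int w_t\,[g(t+\tau-r)-g(t-r)]\,dt,\qquad\|g_T\|_2^2=\sigma_T^2.$$
Since $\kappa/H\le2$, we have $Th^d\tau^\kappa\ge Th^{d+4-\kappa/H}\to\infty$. As $w$ is bounded and $g\in L^1$, it follows that $\|g_T\|_\infty\to0$.

The characteristic exponent of $\mathbb L_1$ satisfies $\Psi(z)=-\frac12z^2(1+o(1))$ as $z\to0$. Thus
$$\mathbb E[e^{iz\Xi_T}\mid X]=\exp\int\Psi(zg_T(r))\,dr\longrightarrow e^{-z^2\sigma_*^2/2}$$
in probability. Taking expectations completes the proof. $\square$

**Proof of Theorem 2.6**

The conditions on $\gamma$ give $e_T(h)=o(h)$ and $h^{\beta-1}=o(v_T)$. By (4.7), $y_T=(x_J-\Theta)/h\to0$ in probability. We have
$$\|\mathbf G_T(x_J)-\mathbf G_T(\Theta)\|\le C\|y_T\|N_T=o_{\mathbb P}(1),$$
and, by (4.4), $S_T(x_J)=S_T(\Theta)+o_{\mathbb P}(hv_T)$. At the last step of the procedure, (4.5) therefore reads
$$\widehat{\mathbf a}-\mathbf a(x_J)=f(\Theta)^{-1}\mathbf G^{-1}S_T(\Theta)+o_{\mathbb P}(hv_T).$$
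The transposed Jacobian of $\phi$ at $-y_T$ tends to $\mathbf E$, and $\nabla P_{x_J}(\Theta)=O_{\mathbb P}(h^{\beta-1})$. Hence
$$\nabla\widehat P(\Theta)=\frac{\mathbf E\,\mathbf G^{-1}S_T(\Theta)}{hf(\Theta)}+o_{\mathbb P}(v_T).$$

With probability tending to one, $\|\widehat\Theta_T-x_J\|\le3h/2$, so the maximiser is interior and $\nabla\widehat P(\widehat\Theta_T)=0$. Integrating the Hessian along the segment from $\Theta$ to $\widehat\Theta_T$ and using (4.6), we get
$$0=\nabla\widehat P(\Theta)+(\nabla^2m(\Theta)+o_{\mathbb P}(1))(\widehat\Theta_T-\Theta).$$
Consequently,
$$\frac{\widehat\Theta_T-\Theta}{v_T}=-\frac{[\nabla^2m(\Theta)]^{-1}\mathbf E\,\mathbf G^{-1}}{f(\Theta)}\,\frac{S_T(\Theta)}{hv_T}+o_{\mathbb P}(1).$$
By stationarity, the same expansion holds on each of the $p$ segments. Lemma 4.8 gives the joint limit law. The matrix $V$ is positive definite because $\Sigma$ is and $\mathbf E$ has full row rank. $\square$

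## 5 Appendix

We verify the claims of Example 2.1. Let $X^0=X-R$, and extend $k$ by zero to the negative half-line. The covariance of the Gaussian process $X^0$ tends to zero, so its shift flow is weakly mixing. Its product with the ergodic flow of $R$ is ergodic, and hence so is $X$.

**Increments.** Each coordinate of $\Delta_\tau X_0^0$ has variance $\|\Delta_\tau k\|_2^2$. Suppose that $H_0<1$. Then $|k'(u)|\le Cu^{H-3/2}$ on $(0,2]$, and the range $u>1$ contributes $O(\tau^2)$ to this variance. Rescaling and dominated convergence give
$$\tau^{-2H}\|\Delta_\tau k\|_2^2\longrightarrow c_k=\chi(0)^2\int\big((v+1)_+^{H-1/2}-v_+^{H-1/2}\big)^2dv>0.$$
If $H_0>1$, then $k$ is absolutely continuous on $\mathbb R$ with $k'\in L^2$, so $X^0$ is mean square differentiable. In both cases the variance is $O(\tau^{2H})$, and $X^0$ has continuous paths.

**Conditions (A.3) and (A.7)(i).** Take $\delta=1$, and let $\mathcal A\supset\mathcal F_{-1}$ be generated by $R$ and the increments of $\mathbb B$ before time $-1$. For $|t|\le1/2$, write
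$$X_t=X_t^-+X_t^+,\qquad X_t^+=\int_{-1}^tk(t-r)\,d\mathbb B_r.$$
The process $X^+$ is independent of $\mathcal A$. The process $X^-$ is $\mathcal A$-measurable. It has $C^1$ paths, because its Gaussian part is twice mean square differentiable.

As $\tau\to0$, the Gaussian family $(X_0^+,(\tau^{-H}(X_{\tau v}^+-X_0^+))_v)$ converges in finite-dimensional distributions, as follows.

- If $H<1$, the second component tends to $\sqrt{c_k}$ times a fractional Brownian motion. The limit is independent of $X_0^+$, because polarisation gives $\operatorname{Cov}(X_0^+,X_t^+-X_0^+)=O(|t|+|t|^{2H})=o(|t|^H)$.
- If $H=1$, the second component tends to $v\dot X_0^+$. The pair $(X_0^+,\dot X_0^+)$ is nondegenerate, because $k$ and $k'$ are linearly independent on $(0,1)$.

Given $\mathcal A$, the vector $(X_0,\tau^{-H}\Delta_\tau X_0)$ is therefore Gaussian, with a covariance that tends to a nonsingular matrix. Its conditional mean is bounded by $C\|X^-\|_{C^1}$. For small $\tau$, its conditional density on $\mathcal C\times B(0,1)$ is at least $c\exp(-C\|X^-\|_{C^1}^2)$, with $c\le1$. Taking for $\Lambda$ the conditional expectation of this bound given $\mathcal F_{-1}$ proves the minorisation. If $f_+$ is the density of $X_0^+$, then $f=\mathbb Ef_+(\cdot-X_0^-)$ is bounded and continuous. This proves (A.3).

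By Gaussian regression, $h^{-1}(X_{\tau v}^+-X_0^+)=\theta_h(v)X_0^++U_h(v)$, with $U_h$ independent of $X_0^+$. Both $\theta_h(v)$ and the finite-dimensional laws of $U_h$ converge. Conditionally on $\mathcal A$ instead of $\mathcal F_{-1}$, the expression in (A.7)(i) equals
$$\int f_+(z_u)\,\mathbb E_UF\Big(u,\big(u+h^{-1}(X_{\tau v_i}^--X_0^-)+\theta_h(v_i)z_u+U_h(v_i)\big)_i\Big)du,$$
where $z_u=\Theta+hu-X_0^-$ and $\mathbb E_U$ integrates over $U_h$. This is bounded by a constant and converges almost surely, hence in $L^1$. Conditioning on $\mathcal F_{-1}$ preserves the convergence.

The mean of the limit has the form $I(F)$. For $H<1$, the process $W$ is the fractional Brownian limit above. For $H=1$, it is $W_v=vW_1$, where the law of $W_1$ is a mixture of nondegenerate Gaussian laws with weight $f_+(\Theta-X_0^-)/f(\Theta)$. In both cases $\|W_v\|\to\infty$ in probability.

**Conditions (A.4) and (A.6).** Write $X_r^0=\varrho(r)X_0^0+X_r'$, where $\varrho$ is the correlation function and $X'$ is independent of $(X_0^0,R)$. On bounded intervals,
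$$1-\varrho(r)\le C|r|^{2H},\qquad X_0'=0,\qquad\mathbb E\|X_r'-X_t'\|^2\le C|r-t|^{2H}.$$
Since $X_0^0$ is bounded on $\{X_0\in\mathcal C\}$ and $R$ is Lipschitz, (A.4) follows.

For small $h$, a visit to $B(x,h)$ during $[0,\tau]$, with $\tau=h^{1/H}$, forces
$$\|X_0^0+R_0-x\|\le Ch+2\sup_{0\le t\le\tau}\|X_t'\|.$$
By Kolmogorov's moment criterion for Gaussian processes, the $d$th moment of the supremum is $O(h^d)$. Integrating first over $X_0^0$, whose density is bounded, gives (A.6)(ii).

Let $H<1$. Given $X_0^0$, the coordinates of $X_r^0$ are independent Gaussian variables with variance at least $\int_0^rk^2\ge cr^{2H}$. The joint density of $(X_0,X_r)$ is thus at most $Cr^{-Hd}$, which gives (A.6)(i).

**Condition (A.5).** Let $H<1$. For $r\ge2\sqrt\tau$, the Cauchy–Schwarz inequality bounds the covariance between corresponding coordinates of $\Delta_\tau X_0^0$ and $\Delta_\tau X_r^0$ by
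$$\|\Delta_\tau k\|_2\;\tau\|k'\|_{L^2(\sqrt\tau,\infty)}\le C\tau^{2H+(1-H)/2}.$$
By Isserlis' formula, for fixed $t$ each entry of $\tau^{-2H}\int_0^t\Delta_\tau X_r^0(\Delta_\tau X_r^0)^\top dr$ has variance $O(\tau^{1/2}+\tau^{1-H})$. The mean of this matrix tends to $c_ktI$.

The Borel–Cantelli lemma gives almost sure convergence along dyadic lags for rational $t$, and monotonicity extends it to all $t$. Finally, $\|\Delta_\tau R_r\|\le C\tau=o(\tau^H)$, so $R$ does not affect the limit. Thus (A.5) holds with $A_t=c_kI$. $\square$

## References

1. Akhavan, A., Gogolashvili, D., Tsybakov, A.B.: Estimating the minimizer and the minimum value of a regression function under passive design (2022). arXiv:2211.16457
2. Belitser, E., Ghosal, S., van Zanten, H.: Optimal two-stage procedures for estimating location and size of the maximum of a multivariate regression function. Ann. Stat. **40**, 2850–2876 (2012)
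3. Blanke, D., Bosq, D.: A family of minimax rates for density estimators in continuous time. Stoch. Anal. Appl. **18**, 871–900 (2000)
4. Bolin, D., Wallin, J.: Spatial confounding under infill asymptotics (2024). arXiv:2403.18961
5. Bosq, D.: Parametric rates of nonparametric estimators and predictors for continuous time processes. Ann. Stat. **25**, 982–1000 (1997)
6. Bouzebda, S., Didi, S.: Some asymptotic properties of kernel regression estimators of the mode for stationary and ergodic continuous time processes. Rev. Mat. Complut. **34**, 811–852 (2021)
7. Castellana, J.V., Leadbetter, M.R.: On smoothed probability density estimation for stationary processes. Stoch. Process. Appl. **21**, 179–193 (1986)
8. Datta, A., Stein, M.L.: Consistent infill estimability of the regression slope between Gaussian random fields under spatial confounding (2025). arXiv:2506.09267
9. Friz, P., Shekhar, A.: Doob–Meyer for rough paths. Bull. Inst. Math. Acad. Sin. (N.S.) **8**, 73–84 (2013)
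10. Ibragimov, R., Müller, U.K.: t-statistic based correlation and heterogeneity robust inference. J. Bus. Econ. Stat. **28**, 453–468 (2010)
11. Laib, N., Louani, D.: Nonparametric kernel regression estimation for functional stationary ergodic data: asymptotic properties. J. Multivar. Anal. **101**, 2266–2281 (2010)
12. Müller, H.-G.: Kernel estimators of zeros and of location and size of extrema of regression functions. Scand. J. Stat. **12**, 221–232 (1985)
13. Mykland, P.A., Zhang, L.: ANOVA for diffusions and Itô processes. Ann. Stat. **34**, 1931–1963 (2006)
14. Parzen, E.: On estimation of a probability density function and mode. Ann. Math. Stat. **33**, 1065–1076 (1962)
15. Shen, J., Sun, S.: Optimal and superoptimal convergence rate of the local linear estimator of nonparametric regression function in continuous time. C. R. Math. **348**, 211–215 (2010)
16. Tsybakov, A.B.: Locally-polynomial algorithms of passive stochastic approximation. Probl. Control Inf. Theory **19**, 181–195 (1990)
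17. Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer, New York (2009)
18. Xiao, Z., Linton, O.B., Carroll, R.J., Mammen, E.: More efficient local polynomial estimation in nonparametric regression with autocorrelated errors. J. Am. Stat. Assoc. **98**, 980–992 (2003)
19. Ziegler, K.: On the asymptotic normality of kernel regression estimators of the mode in the nonparametric random design model. J. Stat. Plan. Inference **115**, 123–144 (2003)
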